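# Combinatorial Bandits with Linear Constraints: The Price of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xu, Wang and Fang studied bandits in which up to $m$ of $N$ arms are pulled per round under known long-term linear constraints. Their algorithm UCB-LP has regret $O(mN\log T/\Delta)$, where $\Delta$ is the gap between optimal and suboptimal extreme points. We show that $m$ can be lowered to about the number $K$ of constraints, and not much further.

Let $\sigma=\min\{m,K/\log_2N\}$ exceed an absolute constant, and let $\Delta\le 1/32$ and $T\ge\sigma N/\Delta^2$. From a tensor code we build $K$ knapsack constraints under which every algorithm that satisfies them in expectation has regret at least $\sigma^{1-o(1)}N/\Delta$ on some instance with gap at least $\Delta$. The arms are independent, and the algorithm may know $\Delta$ and $T$. Conversely, UCB-LP always has regret $O(\min\{m,K+1\}N\log T/\Delta)$. The two bounds differ by a factor $\sigma^{o(1)}\log N\log T$.

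If every arm also has a fairness quota $r>0$, the upper bound becomes independent of $T$ and logarithmic in $1/r$. For $r\le\sigma^{1-o(1)}/N$, the lower bound still holds at some horizon.

## 1 Introduction

We ask how far the regret bounds of Liu, Xu, Wang and Fang [1] can be improved, and we work in their model. There are $N$ arms. The reward vectors $f(t)\in[0,1]^N$ are i.i.d. over rounds with unknown mean $\mu$, and their coordinates may be dependent. In round $t$ the agent picks $a(t)\in\{0,1\}^N$ with $\|a(t)\|_1\le m$, where $m\le N$. It collects and observes the rewards of the chosen arms.

A known affine map $g$ specifies the constraints. An algorithm is *admissible* on an instance if
$$E\Big[\sum_{t=1}^T g(a(t))\Big]\le 0 .$$
Assume that $\mathcal D=\{x\in[0,1]^N:\|x\|_1\le m,\ g(x)\le0\}$ is nonempty. The regret is
$$Regret_T=T\max_{x\in\mathcal D}\langle\mu,x\rangle-E\Big[\sum_{t=1}^T\langle f(t),a(t)\rangle\Big].$$
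The first term is the value of the best admissible policy that knows $\mu$.

A *knapsack* constraint has the form $\langle\lambda,x\rangle\le b$ with $\lambda\ge0$ and $b>0$. A *fairness quota* has the form $x_i\ge r_i$. Throughout, $K$ bounds the number of constraints in $g$ that involve two or more arms, so quotas are not counted. We write
$$s=\min\{m,K+1\},\qquad \sigma=\min\{m,K/\log_2N\},\qquad \kappa=\sigma^{1-13/\ln\ln\sigma}.$$

### 1.1 Related works

Table 1 lists the closest bounds. The gap $\Delta_{\min}$ is defined in Section 2.1.

Table 1: Bounds for gap $\Delta\le1$ and smallest quota $r$. Our lower bounds need $\sigma$ large and $\Delta\le1/32$. The theorems give the ranges of $T$ and $r$.

| Source | Algorithm | Setting | Regret |
|---|---|---|---|
| [1] | UCB-LP | linear constraints | $O(mN\log T/\Delta)$ |
| [1] | UCB-LP | quotas only | $\tilde O(mN^2/(r\Delta)^2)$ |
| [4] | any consistent | per-round action set, dependent arms | $\Omega(mN\log T/\Delta)$ |
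| [7] | RegretMED | per-round action set, independent arms | $O(N\log T/\Delta)+\tilde O(mN/\Delta)$ |
| Theorem 1 | any admissible | $K$ knapsacks, independent arms | $\Omega(\kappa N/\Delta)$ |
| Theorem 2 | UCB-LP | linear constraints | $O(sN\log T/\Delta)$ |
| Theorem 3 | UCB-LP | $K$ knapsacks, independent arms | $\Omega(\kappa N\log T/\Delta)$ |
| Theorem 4(a) | UCB-LP | linear constraints and quotas | $O(sN\log(2s/(r\Delta))/\Delta)$ |
| Theorem 4(b) | any admissible | $K$ knapsacks and quotas | $\Omega(\kappa N/\Delta)$ |

**Bandits with long-term constraints.** UCB-LP extends an algorithm of Sankararaman and Slivkins [2], and its gap appears earlier in Flajolet and Jaillet [3]. No lower bound is proved in [1].

**Lower bounds for semi-bandits.** The factor $m$ in [4, 5, 6] comes from arms that have strongly dependent rewards and must be pulled together. Those proofs do not transfer, since long-term constraints let such arms be pulled in different rounds. For independent arms and per-round action sets, Wagenmaker, Katz-Samuels and Jamieson [7] remove $m$ from the coefficient of $\log T$. We therefore argue at finite horizons.

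The closest precursor of our construction is due to Chen, Gupta, Li, Qiao and Wang [8]. For pure exploration, they plant one member of an exponentially large family of well-separated sets of size $\Omega(N)$. We borrow this planting idea. Their family does not come with a short linear description.

**Exchange structure.** The factor $m$ disappears for matroids [9], and the length of exchanges enters the pure-exploration bounds of [10]. Our upper bound uses the edges of $\mathcal D$ in a similar role.

**Codes.** Tensor codes are due to Elias [11]. The distance from a codeword to the nearest other vertex of a relaxed code polytope is the fractional distance of Feldman, Wainwright and Karger [12]. Our Lemma 5 is a bound of this kind, and one of its steps is a fractional form of the classical proof that distances multiply under tensoring.

### 1.2 Discussion: why the number of constraints matters

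The bound of [1] treats a single budget and exponentially many constraints alike. With few constraints, however, the polytope has short edges: adjacent extreme points differ in at most $K+2$ arms. This improves the upper bound.

It also makes a lower bound difficult. The gap is a minimum over *all* suboptimal extreme points. Describing a large family of sets with few inequalities may create fractional extreme points close to the optimum, and a single such point shrinks the gap. We need a polytope with $K$ constraints and exponentially many extreme points at which every edge has length close to $K$.

### 1.3 Our contributions

(a) We construct such a polytope. For large $\sigma$, it forces regret $\kappa N/\Delta$ on every admissible algorithm (Theorem 1).

(b) We replace $m$ by $s$ in the guarantee for UCB-LP, without changing the algorithm (Theorem 2). For this algorithm we also prove a nearly matching lower bound that includes the factor $\log T$ (Theorem 3).

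(c) For knapsacks combined with small positive quotas, we determine the best horizon-independent regret bound up to a factor $\sigma^{o(1)}$ and logarithms (Theorem 4).

## 2 Main results

This section states the results and outlines the arguments. Complete proofs are in the appendices.

### 2.1 Preliminary: notation and the algorithm

**Gaps.** Let $\mathcal X^*$ be the set of maximizers of $\langle\mu,\cdot\rangle$ on $\mathcal D$. For $x\in\mathcal D$, put $\Delta_x=\langle\mu,x^*-x\rangle$, where $x^*\in\mathcal X^*$. The gap $\Delta_{\min}$ is the least $\Delta_x$ over the extreme points outside $\mathcal X^*$. We assume $\mathcal X^*\ne\mathcal D$.

**UCB-LP.** Let $h_i(t)$ be the number of pulls of arm $i$ before round $t$, and let $\bar\mu_i(t)$ be its empirical mean. The algorithm sets
$$\hat\mu_i(t)=\min\{1,\ \bar\mu_i(t)+\sqrt{2\ln t/h_i(t)}\},$$
with $\hat\mu_i(t)=1$ if $h_i(t)=0$. It finds an extreme point $x(t)$ maximizing $\langle\hat\mu(t),\cdot\rangle$ on $\mathcal D$, and draws $a(t)$ with conditional mean $x(t)$. It is admissible, and $Regret_T=E\sum_t\Delta_{x(t)}$.

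### 2.2 A lower bound with few knapsack constraints

**Theorem 1.** *There is an absolute constant $\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$ and $0<\Delta\le1/32$. There are at most $K$ knapsack constraints and a finite family of instances, each with independent Bernoulli arms, a unique optimum and $\Delta_{\min}\ge\Delta$, such that for every $T\ge\sigma N/\Delta^2$, every algorithm admissible on the family has*
$$Regret_T\ge\frac{\kappa N}{\Delta}$$
*on some member. If $K\ge2^{m^\eta}\log_2N$ for a fixed $\eta\in(0,1]$, and $m$ is large enough in terms of $\eta$, then $\kappa$ can be replaced by $c_\eta m$ for some $c_\eta>0$.*

The algorithm may know the family, $\Delta$ and $T$.

**Proof sketch of Theorem 1.** We split the arms into $n=\sigma^{1-o(1)}$ blocks. A codeword of a tensor code with $k=\sigma^{1-o(1)}$ message symbols selects one arm in each block, and we raise the means of these arms by $\epsilon$.

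The blocks form a grid, and each code constraint involves only one short line of it. These constraints force a deviation in one block to spread along each axis in turn. Every other extreme point then has gap $\Omega(k\epsilon)$, so $\epsilon$ can be as small as $O(\Delta/k)$.

Up to factors $\sigma^{o(1)}$, the agent must now pull $N$ arms $\epsilon^{-2}$ times each, at a cost of $\epsilon$ per pull. To prove this against adaptive agents, we delay the bias of each planted arm. Learning then becomes a game of yes/no questions, whose short transcripts can be counted.

### 2.3 A sharper analysis of UCB-LP and its limit

**Theorem 2.** *On every instance and for every $T$, UCB-LP satisfies*
$$Regret_T\le\frac{128\,sN\ln T}{\Delta_{\min}}+3N .$$

The optimum need not be unique. The proof rests on two lemmas, the first of which is a standard fact about linear programs.

**Lemma 1.** *Adjacent extreme points $v,v'$ of $\mathcal D$ differ in at most $K+2$ coordinates. Hence $\|v-v'\|_1\le2s$.*

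**Lemma 2.** *Let $\beta=\Delta_{\min}/(2s)$. Then $\beta\le1$, and whenever $\|u\|_\infty\le\beta$, some point of $\mathcal X^*$ maximizes $\langle\mu+u,\cdot\rangle$ on $\mathcal D$.*

By Lemma 2, only the part of each estimation error above $\beta/2$ needs to be charged to the regret. An arm stops contributing after $O(\beta^{-2}\ln T)$ pulls. The next theorem shows that this analysis has little slack.

**Theorem 3.** *On every instance of the family in Theorem 1, UCB-LP satisfies*
$$\liminf_{T\to\infty}\frac{Regret_T}{\ln T}\ge\frac{\kappa N}{\Delta}.$$

**Comparison with previous results.** For a bounded number of constraints, Theorem 2 improves Theorem 1 of [1] by a factor of order $m$. Once $K\ge m\log_2N$, our Theorem 1 shows that no admissible algorithm improves that bound by more than $m^{o(1)}\log T$ in the worst case.

In general $s\le2\sigma\log_2N$ for $K\ge1$, so Theorems 1 and 2 differ by a factor $\sigma^{o(1)}\log N\log T$. In particular, let $\Delta\le1/32$ and $\min\{m,K\}\ge N^{\Omega(1)}$, and let $T\ge\sigma N/\Delta^2$ be polynomial in $N$. Then the optimal worst-case regret over instances with gap at least $\Delta$ is
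$$\min\{m,K\}^{1\pm o(1)}\cdot N/\Delta .$$

### 2.4 Constant regret with knapsacks and fairness

**Theorem 4.**

*(a) Suppose that every arm has a quota of at least $r>0$, in addition to arbitrary linear constraints. For every $T$, UCB-LP satisfies*
$$Regret_T\le\frac{256\,sN}{\Delta_{\min}}\ln\frac{512s^2}{r\Delta_{\min}^2}+4N .$$

*(b) Let $\sigma\ge\sigma_0$, $0<\Delta\le1/32$ and $0<r\le\kappa/N$, and give every arm the quota $r$. There are at most $K$ knapsack constraints, a horizon $T\le\sigma N/\Delta^2$, and a finite family of instances with independent Bernoulli arms and $\Delta_{\min}\ge\Delta$, such that every algorithm admissible on the family has $Regret_T\ge\kappa N/\Delta$ on some member.*

A constant regret bound must hold at every horizon, so part (b) limits all such bounds. The constant bounds of [1] cover quotas alone and are quadratic in $1/r$. Logarithmic dependence on a rate of free exploration was shown for single-arm bandits by Degenne, Garcelon and Perchet [13].

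**Remark 1.** We do not close the factor $\sigma^{o(1)}\log N\log T$ between Theorems 1 and 2. In particular, the lower bound for all algorithms has no factor $\log T$. The constants are not optimized, and $\sigma_0$ is very large.

## A Proofs for Subsection 2.2

We prove a version with explicit parameters that also allows quotas.

**Proposition 1.** *Let $\rho\ge3$ and $l\ge1$ be integers, and put*
$$n=(8\rho)^l,\qquad k=\rho^l,\qquad \kappa_0=\frac{k}{2^{15}\,64^l}=\frac{n}{2^{15}\,512^l}.$$
*Suppose that $16n\le m\le N$, $K\ge9l2^\rho n\log_2N$, $0<\Delta\le1/32$ and $0\le r\le k/(16N)$. Give every arm the quota $r$. Then there exist:*

- *at most $K$ knapsack constraints;*
- *a finite family of instances with independent Bernoulli arms, a unique optimum and $\Delta_{\min}\ge\Delta$;*
- *a number $T_0\in[1,\,nN/(2\Delta^2)]$,*

*with the following property. If $T\ge T_0$ and $rNT\le kT_0/8$, then every algorithm admissible on the family has $Regret_T\ge\kappa_0N/\Delta$ on some member.*

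### A.1 The code

**Lemma 3** (Gilbert–Varshamov). *For every $d\ge1$ there are $8d$ nonzero vectors in $\mathbb F_2^d$, repetitions allowed, such that each nonzero $y\in\mathbb F_2^d$ has inner product $1$ with at least $2d$ of them.*

*Proof.* Draw the vectors independently and uniformly. By Hoeffding's inequality, a fixed $y\neq0$ fails with probability at most $e^{-d}$. Since $2^de^{-d}<1$, some choice works for all $y$. Replacing zero vectors by nonzero ones preserves the property. ∎

Let $q=2^p$ be the largest power of two with $nq\le N$. Then $q\ge16$ and $nq>N/2$. The *blocks* are the points of $B=[8\rho]^l$. Block $b$ contains the arms $(b,\alpha)$ for $\alpha\in\mathbb F_2^p$. The other $N-nq$ arms are *spare*.

Apply Lemma 3 with $d=\rho$ to get $\gamma_1,\dots,\gamma_{8\rho}$. Apply it with $d=p$ to get a list $\Phi$ of $8p$ vectors. Put
$$\Gamma_b=\gamma_{b_1}\otimes\cdots\otimes\gamma_{b_l}\in\mathbb F_2^k\setminus\{0\}.$$

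A *line* $L$ in direction $j$ consists of the $8\rho$ blocks obtained by varying coordinate $j$ and fixing the others. A *pattern* on $L$ is a word $(y\cdot\gamma_{b_j})_{b\in L}$ with $y\in\mathbb F_2^\rho$. There are $2^\rho$ patterns, and any two differ in at least $2\rho$ positions. By multilinearity, $(w\cdot\Gamma_b)_{b\in L}$ is a pattern for every $w\in\mathbb F_2^k$.

**Lemma 4.** *If $S\subseteq B$ omits fewer than $k$ blocks, then $\{\Gamma_b:b\in S\}$ spans $\mathbb F_2^k$.*

*Proof.* The $\gamma_j$ span $\mathbb F_2^\rho$, so the $\Gamma_b$ with $b\in B$ span $\mathbb F_2^k$. Given $w\ne0$, some block therefore has $w\cdot\Gamma_b=1$. A line containing one such block contains at least $2\rho$ of them. Using the directions $1,\dots,l$ in turn gives at least $(2\rho)^l\ge k$ such blocks, and one of them is in $S$. So no nonzero $w$ annihilates $\{\Gamma_b:b\in S\}$. ∎

### A.2 The constraints and the gap

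For $\phi\in\Phi$ and $\zeta\in\mathbb F_2$, write
$$z_b^\phi(\zeta)=\sum_{\alpha:\ \phi\cdot\alpha=\zeta}x_{b,\alpha}.$$
Let $\mathcal P$ be the set of $x\ge0$ satisfying
$$\sum_\alpha x_{b,\alpha}\le1\qquad\text{for every block } b,\tag{1}$$
$$\sum_{b'\in L}z_{b'}^\phi(u_{b'})+\rho\,z_b^\phi(1-u_b)\le8\rho\tag{2}$$
for every $\phi\in\Phi$, line $L$, pattern $u$ on $L$ and $b\in L$. For one fixed block, the left side of (1) also includes all spare arms.

These are knapsack constraints, and their number is $n+8p\cdot ln\cdot2^\rho\le K$. They imply $x\le\mathbf 1$ and $\|x\|_1\le n$.

The instances are indexed by the $q^k$ matrices $M\in\mathbb F_2^{p\times k}$. Put $c_b=M\Gamma_b$ and $\epsilon=8\Delta/k$, so that $k\epsilon\le1/4$. The *planted* arms $(b,c_b)$ have mean $\frac12+\epsilon$. The other arms in blocks have mean $\frac12$, and spare arms have mean $0$. Let $v=v^M$ be the indicator of the planted arms.

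**Lemma 5.** *The point $v$ is the unique maximizer of $\langle\mu,\cdot\rangle$ on $\mathcal P$. Every other extreme point $x$ of $\mathcal P$ has $\langle\mu,v-x\rangle\ge2\Delta$.*

*Proof.* For each $\phi$ and $L$, the word $(\phi\cdot c_b)_{b\in L}$ is a pattern, which we call the true pattern. At $v$, constraint (1) is tight, and (2) is tight for the true pattern. For any other pattern, the left side of (2) is at most $8\rho-2\rho+\rho$. Hence $v\in\mathcal P$.

For $x\in\mathcal P$, define
$$\omega_b=1-\sum_\alpha x_{b,\alpha},\qquad d_b=1-x_{b,c_b},\qquad e_b^\phi=1-z_b^\phi(\phi\cdot c_b),$$
where the first sum excludes spare arms. Put $\omega=\sum_b\omega_b$. Then $0\le\omega_b\le e^\phi_b\le d_b$ and $z_b^\phi(1-\phi\cdot c_b)=e_b^\phi-\omega_b$. Also,
$$\langle\mu,v-x\rangle=\frac\omega2+\epsilon\sum_bd_b.\tag{3}$$
This vanishes only if every $d_b=0$, which by (1) forces $x=v$.

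*Step 1: a deviation spreads.* Fix $\phi$ and drop the superscript. For the true pattern, (2) reads
$$\rho e_b\le\sum_{b'\in L}e_{b'}+\rho\omega_b .$$
Fix a block $b^0$. Let $B_j$ be the set of blocks that agree with $b^0$ in coordinates $j+1,\dots,l$, and let $E_j=\sum_{b\in B_j}e_b$.

The set $B_j$ is the disjoint union of the lines in direction $j$ through the points of $B_{j-1}$. Summing over these lines gives $\rho E_{j-1}\le E_j+\rho\omega$. Iterating,
$$ke_{b^0}\le E_l+(\rho+\dots+\rho^l)\,\omega\le\sum_bd_b+2k\omega .$$
Multiply by $\epsilon$ and use (3) with $2k\epsilon\le\frac12$. We obtain
$$\langle\mu,v-x\rangle\ge k\epsilon\max_{b,\phi}e_b^\phi.\tag{4}$$

*Step 2: other extreme points deviate.* Suppose that $x\ne v$ and that every $e_b^\phi<\frac14$. We show that $x$ is not extreme. The inequalities of $\mathcal P$ that are slack at $v$ are of two kinds.

The first kind is $x_{b,c_b}\ge0$. By the choice of $\Phi$, the average of $e_b^\phi$ over $\phi\in\Phi$ is at least
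$$\omega_b+\frac14\sum_{\alpha\ne c_b}x_{b,\alpha}\ge\frac{d_b}4 .$$
So $d_b<1$, and the inequality is slack at $x$.

The second kind is (2) for a pattern $u$ other than the true one. At least $2\rho$ of the terms $z^\phi_{b'}(u_{b'})$ are below $\frac14$. The left side is thus at most $8\rho-\frac32\rho+\rho$, so this inequality is slack at $x$ too.

Every inequality tight at $x$ is therefore tight at $v$. Hence $x\pm\delta(x-v)\in\mathcal P$ for small $\delta>0$, and $x$ is not extreme.

It follows that every extreme point $x\ne v$ has some $e_b^\phi\ge\frac14$. By (4), its gap is at least $k\epsilon/4=2\Delta$. ∎

Write (1) and (2) together as $Ax\le\mathbf b$. The constraints of Proposition 1 are the quotas $x\ge r\mathbf 1$ and the knapsacks
$$Ax\le(1-r)\mathbf b+rA\mathbf 1 .$$
They define the set $r\mathbf 1+(1-r)\mathcal P$. On this set $x\le\mathbf 1$ and $\|x\|_1\le rN+n\le m$, so it equals $\mathcal D$. Since $r\le\frac12$, Lemma 5 gives a unique optimum and $\Delta_{\min}\ge\Delta$.

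### A.3 Finding the planted arms is costly

Put
$$\tau=\frac{k}{16n\epsilon^2},\qquad H=\frac{kq}{16}.$$
An arm is *heavy* if it is pulled more than $\tau$ times in the $T$ rounds. Let $\mathcal E$ be the event that at most $H$ unplanted arms are heavy and fewer than $k$ planted arms are not heavy.

**Lemma 6.** *If $M$ is uniform, then $\Pr[\mathcal E]\le\frac12$ for every algorithm.*

*Proof.* Give each arm a tape of $T$ independent rewards, and let its $j$th pull return the $j$th entry. This does not change the law of the run. Let $P$ be the joint law of $M$, the tapes and the algorithm's random seed.

Define $Q$ in the same way, except that the entries $j\le\tau$ of each planted tape have mean $\frac12$. The relative entropy of Bernoulli$(\frac12+\epsilon)$ with respect to Bernoulli$(\frac12)$ is at most $4\epsilon^2$. Hence
$$\mathrm{KL}(P\|Q)\le4n\tau\epsilon^2=k/4.\tag{5}$$

To generate $Q$, draw Bernoulli arrays $Y^0$ and $Y^1$ with means $\frac12$ and $\frac12+\epsilon$, independently of $M$. The $j$th pull of a non-spare arm $i$ returns $Y^1_{i,j}$ if $i$ is planted and $j>\tau$. Otherwise it returns $Y^0_{i,j}$. Condition on both arrays and on the seed.

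The run now depends on $M$ only through questions of the form "is $M\Gamma_b=\alpha$?". This question is asked when $(b,\alpha)$ is selected for the $(\lfloor\tau\rfloor+1)$th time. Questions arising in the same round are asked in a fixed order. Each question is determined by the earlier answers.

Call a question *fresh* if $\Gamma_b$ is outside the span of the vectors $\Gamma_{b'}$ from earlier questions answered yes. A yes reveals $M\Gamma_{b'}$. By linearity, the answer to a question that is not fresh is determined by the earlier answers. So the sequence of answers to fresh questions determines all questions and answers.

Suppose that $\mathcal E$ occurs. By Lemma 4, the vectors $\Gamma_b$ from the questions answered yes span $\mathbb F_2^k$. The sequence of fresh answers therefore contains exactly $k$ yeses, ends with a yes, and determines $M$. It contains at most $H$ noes.

Padding such sequences with noes to length $H+k$ is injective. So the number of matrices $M$ for which $\mathcal E$ occurs is at most
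$$\binom{H+k}{k}\le\Big(e\Big(\frac q{16}+1\Big)\Big)^k\le\Big(\frac{eq}8\Big)^k .$$
Since $M$ is still uniform after the conditioning, $Q(\mathcal E)\le(e/8)^k\le e^{-k}$.

The data-processing inequality gives $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\ln(1/Q(\mathcal E))-\ln2$. With (5) and $k\ge3$, we get $P(\mathcal E)\le\frac14+\frac{\ln2}k\le\frac12$. ∎

### A.4 Proof of Proposition 1

Let $U=\sum_b\big(T-h_{b,c_b}(T+1)\big)$ be the number of missed pulls of planted arms. Let $W$ be the number of pulls of unplanted arms.

Fix $M$. Admissibility gives $\bar x:=E[h(T+1)]/T\in\mathcal D$, so $\bar x=r\mathbf 1+(1-r)y$ with $y\in\mathcal P$. The regret equals $T(1-r)\langle\mu,v-y\rangle$. Apply (3), and note that $1-\bar x_i=(1-r)(1-y_i)$. This gives the first inequality below. The second follows from $E[W]+nT-E[U]=T\|\bar x\|_1\le(n+rN)T$:
$$Regret_T\ge\epsilon E[U],\qquad E[W]\le E[U]+rNT.\tag{6}$$

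Set
$$T_0=\frac{q\tau}8=\frac{qk^3}{2^{13}n\Delta^2}.$$
Then $T_0\ge2k^3/n=2(\rho^2/8)^l\ge1$ and $T_0\le nN/(2\Delta^2)$.

Now let $M$ be uniform and $T\ge T_0$. If $\mathcal E$ fails, then either $W>H\tau$ or
$$U\ge k(T-\tau)\ge kq\tau/16=H\tau .$$
By Lemma 6, $E[U+W]\ge H\tau/2$. By hypothesis, $rNT\le kT_0/8=H\tau/4$, so (6) gives $E[U]\ge H\tau/8$. The regret averaged over $M$ is therefore at least
$$\frac{\epsilon H\tau}8=\frac{k^3q}{2^{14}n\Delta}\ge\frac{k^3N}{2^{15}n^2\Delta}=\frac{\kappa_0N}\Delta .\qquad∎$$

### A.5 Proof of Theorem 1

Take $\rho=\lfloor\sqrt{\ln\sigma}\rfloor$, and let $l$ be the largest integer with $9l2^\rho(8\rho)^l\le\sigma$. For large $\sigma$ we have $\rho\ge3$ and $l\ge1$. The conditions on $m$ and $K$ in Proposition 1 hold, and $n\le\sigma$.

Since $8\rho\ge\sqrt{\ln\sigma}$, we have $l\le2\ln\sigma/\ln\ln\sigma$. By maximality of $l$, we have $n>\sigma/(72\rho(l+1)2^\rho)$. Hence
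$$\ln\kappa_0\ge\ln\sigma-\frac{2\ln512\cdot\ln\sigma}{\ln\ln\sigma}-O(\sqrt{\ln\sigma}).$$
As $2\ln512<13$, we get $\kappa_0\ge\kappa$ for large $\sigma$. Proposition 1 with $r=0$ proves the first claim.

For the second claim, take $l=\lceil2/\eta\rceil$ and $\rho=\lfloor(m/16)^{1/l}/8\rfloor$. For large $m$ we have $\sigma=m$, $\rho\ge3$ and $2^{-l}m/16\le n\le m/16$. Moreover,
$$9l2^\rho n\le lm2^{m^{\eta/2}}\le2^{m^\eta}.$$
Proposition 1 applies with $\kappa_0\ge m/(2^{19}\,1024^l)$. ∎

## B Proofs for Subsection 2.3

### B.1 Proof of Lemma 1

Let $S$ be the set of coordinates where $v$ and $v'$ differ, and let $y=(v+v')/2$. The constraints involving only arm $i$, including $0\le x_i\le1$, confine $x_i$ to an interval. For $i\in S$, the value $y_i$ is interior to that interval.

Suppose that $|S|\ge K+3$. Consider the vectors supported on $S$ that are orthogonal to $\mathbf 1$ and to the coefficient vectors of the at most $K$ remaining constraints. They form a space of dimension at least two. For each such $w$, we have $y\pm\delta w\in\mathcal D$ for small $\delta>0$. The edge $[v,v']$ is a face, so it contains all these points. This is impossible, since the edge is one-dimensional.

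Thus $\|v-v'\|_1\le\min\{K+2,2m\}\le2s$. ∎

### B.2 Proof of Lemma 2

The graph of a polytope is connected, so some edge joins an optimal extreme point to a suboptimal one. By Lemma 1, $\Delta_{\min}\le2s$.

Let $y$ be an extreme point of the face $\mathcal X^*$ that maximizes $\langle u,\cdot\rangle$ on that face. Let $y'$ be a neighbor of $y$ in $\mathcal D$. If $y'\in\mathcal X^*$, then $\langle\mu+u,y'-y\rangle\le0$ by the choice of $y$. Otherwise, Lemma 1 gives
$$\langle\mu+u,y'-y\rangle\le-\Delta_{\min}+2s\beta=0 .$$
An extreme point with no better neighbor is a maximizer. ∎

### B.3 Proof of Theorem 2

Fix a round $t$, and write $x=x(t)$ and $\xi=\hat\mu(t)-\mu$. Set $u_i=\min\{(2\xi_i)^+,\beta\}$, and take $y\in\mathcal X^*$ from Lemma 2.

Since $x$ maximizes $\langle\mu+\xi,\cdot\rangle$, we have $\Delta_x\le\langle\xi,x-y\rangle$. Since $y$ maximizes $\langle\mu+u,\cdot\rangle$, we have $\Delta_x\ge\langle u,x-y\rangle$. Write $\Delta_x=2\Delta_x-\Delta_x$, as in the reverse amortization of Wang and Chen [14]. Then
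$$\Delta_x\le\sum_i(2\xi_i-u_i)(x_i-y_i).\tag{7}$$
Every term is at most $2$. If $\xi_i\ge0$, then term $i$ is at most $x_i(2\xi_i-\beta)^+$.

Call arm $i$ *misestimated* in round $t$ if $h_i(t)\ge1$ and $|\bar\mu_i(t)-\mu_i|>\sqrt{2\ln t/h_i(t)}$. The successive observations of one arm are i.i.d. By Hoeffding's inequality and a union bound over $h_i(t)$, this event has probability at most $2(t-1)t^{-4}$. Misestimated arms thus contribute at most $4N\sum_t(t-1)t^{-4}\le N$ to the regret.

Every other arm has $\xi_i\ge0$, and its term in (7) is at most $x_i(t)\psi_t(h_i(t))$, where
$$\psi_t(0)=2,\qquad\psi_t(h)=\min\big\{2,\ (\sqrt{32\ln t/h}-\beta)^+\big\}\quad(h\ge1).$$
Therefore
$$Regret_T\le N+\sum_{i}\sum_{t\le T}E\big[x_i(t)\psi_t(h_i(t))\big].\tag{8}$$

We may replace $x_i(t)$ by $a_i(t)$ inside the expectation. Each value of $h_i(t)$ occurs at most once among the rounds with $a_i(t)=1$, and $\psi_t$ is nondecreasing in $t$. So for every integer $t_1\ge1$,
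$$\sum_{t\le t_1}E\big[x_i(t)\psi_t(h_i(t))\big]\le2+\sum_{1\le h\le32\beta^{-2}\ln t_1}\sqrt{\frac{32\ln t_1}h}\le2+\frac{64\ln t_1}\beta.\tag{9}$$
Taking $t_1=T$ and $\beta=\Delta_{\min}/(2s)$ proves the theorem. ∎

### B.4 Proof of Theorem 3

Fix an instance from Appendix A with $r=0$, and let $T\to\infty$. With probability $1-o(1)$, the following two statements hold.

1. For every arm and every $1\le h\le T$, the average of its first $h$ tape entries is within $\sqrt{\ln T/h}$ of its mean.
2. We have $U\le T/4$, and $x(t)=v$ for some $t\in(T/2+1,T]$.

The first fails with probability at most $2N/T$, by Hoeffding's inequality. For the second, Theorem 2 and (6) show that $E[U]$ and the expected number of rounds with $x(t)\neq v$ are both $O(\ln T)$. Markov's inequality then applies.

Assume both statements, and consider such a round $t$. For large $T$ we have $\sqrt{2\ln t}\ge\frac43\sqrt{\ln T}$. Hence every non-spare arm satisfies
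$$\hat\mu_i(t)\ge\min\Big\{1,\ \tfrac12+\tfrac13\sqrt{\ln T/h_i(t)}\Big\},\tag{10}$$
where the right side is $1$ if $h_i(t)=0$. Planted arms have $h_i(t)\ge T/4$, so they satisfy $\hat\mu_i(t)\le\frac12+2\epsilon$ for large $T$.

Since $\Gamma_b\ne0$, the average of $v^{M'}$ over all matrices $M'$ gives weight $1/q$ to each non-spare arm. This average lies in $\mathcal D$, and $v$ maximizes $\langle\hat\mu(t),\cdot\rangle$. Summing over the non-spare arms, we get
$$\frac1q\sum_i\Big(\hat\mu_i(t)-\frac12\Big)\le2n\epsilon .$$
All terms are nonnegative, so at least $nq/2$ of these arms have $\hat\mu_i(t)\le\frac12+4\epsilon<1$. By (10), each of them has $h_i(t)\ge\ln T/(144\epsilon^2)$. At least $nq/2-n\ge N/8$ of them are unplanted.

By (6),
$$Regret_T\ge\epsilon E[W]\ge(1-o(1))\frac{N\ln T}{1152\,\epsilon}=(1-o(1))\frac{kN\ln T}{9216\,\Delta}.$$
Finally, $k/9216\ge\kappa_0\ge\kappa$. ∎

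## C Proofs for Subsection 2.4

### C.1 Proof of Theorem 4(a)

Put $\theta=128/(r\beta^2)=512s^2/(r\Delta_{\min}^2)$. For $t>\theta^2$ we have $t/\ln t\ge\sqrt t>\theta$, and so
$$r(t-1)/2\ge rt/4\ge32\beta^{-2}\ln t .$$

In every round, arm $i$ is pulled with conditional probability at least $r$. So $h_i(t)$ stochastically dominates a Binomial$(t-1,r)$ variable. The Chernoff bound and $\beta\le1$ give
$$\Pr\big[h_i(t)<r(t-1)/2\big]\le e^{-r(t-1)/8}\le t^{-8}.$$
Outside this event, $\psi_t(h_i(t))=0$.

The rounds after $\theta^2$ therefore contribute at most $2N\sum_{t>\theta^2}t^{-8}\le N$ to the sum in (8). For the earlier rounds, apply (9) with $t_1=\min\{T,\lfloor\theta^2\rfloor\}$. The total regret is at most $128N\beta^{-1}\ln\theta+4N$, which is the claimed bound. ∎

### C.2 Proof of Theorem 4(b)

Choose $\rho$ and $l$ as in the first part of Appendix A.5. Then $r\le\kappa/N\le\kappa_0/N\le k/(16N)$, so Proposition 1 applies.

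Take $T=\lceil T_0\rceil$. Since $T_0\ge1$, we have $T\le2T_0\le\sigma N/\Delta^2$ and $rNT\le kT_0/8$. The proposition gives regret at least $\kappa_0N/\Delta\ge\kappa N/\Delta$ on some member of the family. ∎
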